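# Decentralized Exact Algorithms for Non-Concave Integer Programs with a Random Shared Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $m$ players whose private integer programs are coupled by one knapsack constraint with capacity $K<n$. Without concavity, finding an optimal allocation can take $\Omega(n)$ bits of communication, even for two players. We show that in every instance only a few capacities can be this hard. For arbitrary local problems and a uniformly random capacity, we give a broadcast algorithm that is always optimal and uses $\tilde O(m^{4/3}n^{2/3})$ words in expectation. For two players we reduce this to $\tilde O(\sqrt n)$ words with error probability at most $1/n$, and we prove a lower bound that matches up to logarithmic factors. The upper bounds extend to non-uniform capacities and to several coupling constraints.

## 1 Introduction

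Players who share a resource are often unwilling or unable to pool their data. Each can solve her own problem for any given share, so the task is to agree on the shares while disclosing little. We study the problem

$$z(K)=\max\Big\{\sum_{i=1}^m f_i(x_i):\ \sum_{i=1}^m a_i^Tx_i\le K,\ x_i\in X_i\subseteq\{0,1\}^{N_i},\ i=1,\dots,m\Big\},\tag{P1}$$

in which only player $i$ knows $f_i$, $a_i$ and $X_i$. With a share of $k$ units she obtains

$$z_i(k)=\max\{f_i(x_i):\ a_i^Tx_i\le k,\ x_i\in X_i\}.\tag{P1$_i$}$$

Solving (P1) amounts to maximizing $\sum_i z_i(K_i)$ subject to $\sum_iK_i=K$. If $K<n$, the players can do so by broadcasting all $mn$ values $z_i(k)$.

Karabulut, Ahmed and Nemhauser [8] showed that much less is needed when every $z_i$ is concave. Their algorithm CC-Lin takes at most $K$ iterations. Their algorithm CC-Log, which builds on Rodeh's median algorithm [10], takes $(\log K)^{\log m}$. For non-concave players they give error bounds, and their experiments on random data are far better than the worst case. The worst case cannot be removed: Nisan and Segal [9] proved that two players with general value functions need $\Omega(K)$ bits (see also [6]).

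We ask whether concavity can be replaced by an assumption that places no restriction on the local problems. It turns out that randomness in the single public number $K$ is enough. Suppose that no value of $K$ has probability above $1/\sigma$. Writing $\tilde O$ to hide factors polylogarithmic in $mn$, we prove the following for every instance.

- Any number of players can find an optimal allocation, without error, in $\tilde O(m^{4/3}n/\sigma^{1/3})$ expected words (Theorem 1). This is a fraction $\tilde O((m/\sigma)^{1/3})$ of full disclosure.
- Two players can find one, with error probability at most $1/n$, in $\tilde O(n/\sqrt\sigma)$ expected words (Theorem 2).

For uniform $K$ we have $\sigma=n$, and some instances then need $\Omega(\sqrt n)$ bits (Theorem 3). The two-player bound is therefore tight up to logarithmic factors. For a fixed $m\ge3$ we do not determine the exponent, and show only that it lies between $1/2$ and $2/3$. To our knowledge, no sublinear bound for exact allocation with arbitrary value functions and a random capacity was known.

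Earlier average-case bounds restrict the private inputs. For set disjointness, Babai, Frankl and Simon [2] obtained $\tilde\Theta(\sqrt n)$ when the two inputs are independent. Bottesch, Gavinsky and Klauck [3] obtained $\Theta(\sqrt{n(k+1)})$ when their mutual information is at most $k$. Vempala, Wang and Woodruff [12] carried smoothed analysis [11] over to the communication complexity of linear programming by perturbing every entry of the constraint matrix. Here the private inputs may be correlated in any way, and they are not perturbed.

Our basic tool is to count the solutions that beat a random sample, an idea due to Clarkson and Shor [4, 5]. Sampling both summands at a square-root rate also appears in the work of Alon and Pham [1] on sumsets. We use these tools to bound an undisclosed value by the number of *other* capacities at which it would beat the sample. The resulting bounds are then used as in reduced-cost fixing.

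Section 2 gives the two algorithms and the lower bound. Section 3 treats several coupling constraints, Section 4 treats approximation for very large capacities, and Section 5 concludes.

## 2 Distributed Problems with a Random Capacity

Let $m,n\ge2$ and $\Omega=\{0,\dots,n-1\}$. We call the elements of $\Omega$ *levels*. An *instance* consists of arbitrary functions $z_i:\Omega\to\{0,\dots,V\}$, where $z_i$ is known only to player $i$. The numbers $m,n,V$ and the capacity $K\in\Omega$ are public. This covers (P1) with nonnegative integer data. An infeasible level can be given the value $0$ after a large constant is added to all feasible values.

For functions on $\Omega$, define

$$(f*g)(t)=\max\{f(a)+g(b):\ a,b\in\Omega,\ a+b=t\}.$$

This operation is associative, commutative and monotone, and it distributes over pointwise maxima. The optimal value function is $z=z_1*\dots*z_m$.

The players communicate by broadcast and may toss private coins. The *cost* of an algorithm is the total number of words broadcast, where a word has $O(\log(mnV))$ bits. Local computation is not charged. To *reveal* a function on a set is to broadcast its arguments and values there, followed by an end marker.

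**Definition 1.** For $1\le\sigma\le n$, a random capacity $K$ is *$\sigma$-spread* if it is independent of the players' coins and $\Pr[K=t]\le1/\sigma$ for all $t$. Its distribution may depend on the instance and need not be known to the players.

**Definition 2.** A level $b$ is a *violation* of the pair $(a,v)$ *against* $(g,h)$ if $a+b\in\Omega$ and $v+g(b)>h(a+b)$.

A *sample at rate $p$* contains each element independently with probability $p$. We use three standard facts.

- **(F1)** If an ordered list is sampled at rate $p$, the expected number of entries that precede the $k$-th sampled entry is at most $k/p$. If fewer than $k$ entries are sampled, all entries are counted.
- **(F2)** A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- **(F3)** A binomial variable with mean at most $\lambda$ exceeds $2\lambda$ with probability at most $e^{-\lambda/3}$.

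Both algorithms have a parameter $D$. To avoid choosing it, we *interleave* $O(\log n)$ copies with different values of $D$, together with the algorithm that reveals everything. The copies broadcast one word each in turn, and the first to finish supplies the answer. The total cost is at most $O(\log n)$ times the cost of any one copy.

### 2.1 RC-Tree Algorithm

We begin with a subroutine. One player, the *owner*, knows a function $f:\Omega\to\{0,\dots,V\}$. Each player $i$ in a group $C$ knows a function $g_i:\Omega\to\{0,\dots,mV\}$, and $g=\max_{i\in C}g_i$. The subroutine produces public bounds $\ell\le f\le\theta$, with $\theta$ so tight that it rarely beats $g*\ell$.

**Algorithm 1** Screen$(f,g,D)$

1. Set $A=\Omega$, $p=1/\sqrt D$ and $s=4n/\sqrt D$.
2. Repeat the following *round* $\lceil\log_2n\rceil$ times.
   - (a) The owner reveals $f$ on a sample $X$ of $A$ at rate $q$, where $q=s/|A|$ if $|A|>s$ and $q=1$ otherwise.
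   - (b) The group draws independent samples $Y,Y'$ of $\Omega$ at rate $p$ and reveals $g$ on both.
   - (c) Everyone computes $H(t)=\max\{f(a)+g(b):a\in X,\ b\in Y,\ a+b=t\}$, with $\max\emptyset=-1$.
   - (d) Call $v\in\{0,\dots,V\}$ *safe* for a level $a$ if $Y'$ contains fewer than $\sqrt D/2$ violations of $(a,v)$ against $(g,H)$.
   - (e) The owner removes from $A$ all of $X$, and every $a$ for which $f(a)$ is safe.
3. The owner reveals $f$ on what remains of $A$.
4. If $f(a)$ has been revealed, set $\ell(a)=\theta(a)=f(a)$. Otherwise set $\ell(a)=0$, and let $\theta(a)$ be the largest value that was safe for $a$ in some round.

In Step 2(b), one member of $C$ announces $Y$, $Y'$ and a uniformly random ordering of $C$. The members speak in that order. Each announces $g_i(b)$ only if it exceeds every value announced so far for $b$. The $k$-th speaker does so with probability at most $1/k$, so each sampled level costs $O(\log m)$ words in expectation. The ordering and the end markers cost $O(m)$ words.

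The main algorithm places the players at the leaves of a balanced binary tree. It screens each player once at each of her ancestors. We call it RC-Tree, where RC stands for *random capacity*. Its first phase does not use $K$.

**Algorithm 2** RC-Tree$(D)$

*Phase 1.* Each player $i$ sets $g_i=z_i$. The internal nodes are processed from the leaves upward. At a node whose children contain the player sets $G'$ and $G''$, do the following for $(C,O)=(G',G'')$ and then for $(C,O)=(G'',G')$. For each $j\in O$ in turn:

1. Run Screen$(z_j,\max_{i\in C}g_i,D)$ to obtain $\ell$ and $\theta$.
2. Each $i\in C$ records $\ell_{ij}=\ell$ and $\theta_{ij}=\theta$, and replaces $g_i$ by $g_i*\ell$.

At the end, each player $i$ computes the convolution $U_i$ of the functions $\theta_{ij}$, $j\ne i$. Write $\Lambda=\max_ig_i$.

*Phase 2.*

3. Each player announces $g_i(K)$. The first player who attains $\Lambda(K)$ announces an allocation that attains her value. This allocation is the *incumbent*.
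4. Each player $i$ reveals $z_i$ on
$$L_i(K)=\{b\le K:\ z_i(b)+U_i(K-b)>\Lambda(K)\}.$$
5. If some allocation in $L_1(K)\times\dots\times L_m(K)$ has value greater than $\Lambda(K)$, output the best one. Otherwise output the incumbent.

#### 2.1.1 Optimality

The guarantee of RC-Tree is as follows.

**Theorem 1.** *The interleaved RC-Tree algorithm always outputs an optimal allocation. For every instance and every $\sigma$-spread capacity, its expected cost is $\tilde O(m^{4/3}n/\sigma^{1/3})$ words. For uniform $K$ this is $\tilde O(m^{4/3}n^{2/3})$.*

The proof rests on three lemmas. The first does not depend on the outcome of any sample.

**Lemma 1.** *Screen returns public functions with $\ell\le f\le\theta$, and Algorithm 2 outputs an optimal allocation.*

*Proof.* Whether a value is safe depends only on broadcast data. If $f(a)$ was never revealed, then $a$ left $A$ because $f(a)$ was safe. Hence $\theta(a)$ is defined, and $\ell(a)=0\le f(a)\le\theta(a)$.

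An ordered pair $i\ne j$ is handled exactly once, at the lowest common ancestor of $i$ and $j$. After Phase 1, $g_i$ is therefore the convolution of $z_i$ with the functions $\ell_{ij}\le z_j$, $j\neq i$. So the incumbent has value at least $\Lambda(K)$, and it is optimal if $z(K)=\Lambda(K)$.

Otherwise, let $(K_1,\dots,K_m)$ be optimal. For each $i$,

$$z_i(K_i)+U_i(K-K_i)\ \ge\ z_i(K_i)+\sum_{j\ne i}\theta_{ij}(K_j)\ \ge\ z(K)\ >\ \Lambda(K).$$

Thus $K_i\in L_i(K)$ for all $i$, and Step 5 finds an optimal allocation. □

#### 2.1.2 Communication Complexity

Let $D_0=(64\ln(mn))^2$.

**Lemma 2.** *For $D\ge D_0$, Screen has expected cost $\tilde O(m+n/\sqrt D)$. With probability at least $1-(mn)^{-6}$, every pair $(a,\theta(a))$ has at most $D$ violations against $(g,g*\ell)$.*

*Proof.* We first show that each round halves $|A|$ in expectation. If $q=1$, the round empties $A$, so assume $q=s/|A|$.

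Fix $t\in\Omega$ and list the pairs $(a,b)$ with $a\in A$ and $a+b=t$ in decreasing order of $f(a)+g(b)$. No two of them share a first coordinate or a second coordinate. They therefore fall in $X\times Y$ independently, each with probability $qp$. A pair whose value exceeds $H(t)$ precedes the first sampled pair. By (F1), the expected number of such pairs is at most $1/(qp)$.

Now sum over $t$. Since $Y'$ is independent of $H$, the expected number of pairs with $a\in A$, $b\in Y'$ and $f(a)+g(b)>H(a+b)$ is at most $n/q$. Each level that stays in $A$ accounts for at least $\sqrt D/2$ of these pairs. The expected new size of $A$ is thus at most

$$\frac{2n}{q\sqrt D}=\frac{2n|A|}{s\sqrt D}=\frac{|A|}{2}.$$

It follows that Step 3 reveals at most one value in expectation. Each round costs $O(m+s+pn\log m)$ words in expectation, which gives the cost bound.

For the second claim, fix a round and a level $a$, and condition on $H$. Let $v_0$ be the smallest value for which $(a,v_0)$ has more than $D$ violations against $(g,H)$, if there is one. The set of violations grows with $v$. So if any value with more than $D$ violations is safe, then $v_0$ is safe. The number of violations of $(a,v_0)$ in $Y'$ is binomial with mean greater than $\sqrt D$. By (F2), $v_0$ is safe with probability at most $e^{-\sqrt D/8}\le(mn)^{-8}$.

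There are at most $n^2$ choices of round and level. Hence, with probability at least $1-(mn)^{-6}$, every safe value has at most $D$ violations against the pair $(g,H)$ of its round. Since $H\le g*\ell$ in every round, the claim follows for the unrevealed levels. A revealed level has $\theta(a)=\ell(a)$, and so has no violations against $(g,g*\ell)$. □

The next lemma is the heart of the argument. It shows that the violations of successive players add up and do not multiply, so the exponent does not deteriorate with $m$.

**Lemma 3.** *If the conclusion of Lemma 2 on violations holds in every call of Screen, then $\sum_{K\in\Omega}|L_i(K)|\le(m-1)nD$ for each player $i$.*

*Proof.* Player $i$ belongs to $C$ in exactly $m-1$ calls. Number them in order. Let $g^k$ be the function $g$ in call $k$, let $\ell^k,\theta^k$ be its output, and put $h^k=g^k*\ell^k$.

Convolution distributes over maxima, so $\max_{i'\in C}g_{i'}=h^k$ just after call $k$. The functions of the members of $C$ do not change before the next call that involves $i$. That call uses $C$ or a superset of $C$. Therefore

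$$g^1=z_i,\qquad g^{k+1}\ge h^k,\qquad \Lambda\ge h^{m-1}.\tag{1}$$

Fix $x\in\Omega$, and choose levels $a_1,\dots,a_{m-1}$ with sum $x$ and $\sum_k\theta^k(a_k)=U_i(x)$. For a level $b$ with $b+x\in\Omega$, put $y_0=b$ and $y_k=y_{k-1}+a_k$. All the $y_k$ lie in $\Omega$. Consider the inequalities

$$\theta^k(a_k)+g^k(y_{k-1})\le h^k(y_k),\qquad k=1,\dots,m-1.\tag{2}$$

If they all hold, then (1) and induction on $k$ give

$$z_i(b)+\theta^1(a_1)+\dots+\theta^k(a_k)\le h^k(y_k).$$

Taking $k=m-1$ yields $z_i(b)+U_i(x)\le\Lambda(b+x)$, so $b\notin L_i(b+x)$.

Inequality $k$ in (2) fails exactly when $y_{k-1}$ is a violation of $(a_k,\theta^k(a_k))$ against $(g^k,h^k)$. The levels $a_1,\dots,a_{m-1}$ do not depend on $b$, so the map $b\mapsto y_{k-1}$ is injective. Each inequality thus fails for at most $D$ levels $b$. Hence at most $(m-1)D$ levels $b$ satisfy $b\in L_i(b+x)$. Summing over $x$ proves the lemma. □

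*Proof of Theorem 1.* We interleave the copies with $D=2^jD_0\le n$, for $j=0,1,\dots$, and the algorithm that reveals everything. Lemma 1 gives optimality.

Consider one copy. Phase 1 makes at most $m\lceil\log_2m\rceil\le m^2$ calls. By Lemma 2, its expected cost is $\tilde O(m^2+mn/\sqrt D)$. The hypothesis of Lemma 3 fails with probability at most $m^2(mn)^{-6}$, and $\sum_{i,K}|L_i(K)|\le mn^2$ always. Therefore

$$\mathbb E\sum_{K\in\Omega}\sum_{i=1}^m|L_i(K)|\le m^2nD+1.$$

For a $\sigma$-spread capacity, the expected cost of this copy is thus

$$\tilde O\Big(m^2+\frac{mn}{\sqrt D}+\frac{m^2nD}{\sigma}\Big).\tag{3}$$

If $(\sigma/m)^{2/3}\ge D_0$, some copy has $D$ within a factor $2$ of $(\sigma/m)^{2/3}$. In this case $m\le\sigma\le n$, and each term of (3) is $O(m^{4/3}n/\sigma^{1/3})$. Otherwise $\sigma=\tilde O(m)$, and the cost $O(mn)$ of revealing everything is within the claimed bound. □

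### 2.2 RC-Pair Algorithm

Screen pays $n/\sqrt D$ because its threshold $H$ is public, so both summands have to be sampled. Two players can do better by letting one of them compute the threshold privately from all her remaining levels.

Each player keeps a private *active set*, initially $\Omega$. In each stage one player is the *bidder*, with function $f$ and active set $A$. The other is the *host*, with function $g$ and active set $B$. The roles alternate from stage to stage. Let

$$\lambda=\lceil48\ln n\rceil,\qquad R=\lceil3\log_2n\rceil,\qquad \lambda\le D\le n,\qquad s=4n\lambda/D.$$

**Algorithm 3** RC-Pair$(D)$

*Phase 1.* Perform the following stage $R$ times.

1. The host announces the rate $p$, where $p=s/|B|$ if $|B|>s$ and $p=1$ otherwise. She reveals $g$ on independent samples $Y,Y'$ of $B$ at rate $p$.
2. The bidder privately computes $h(t)=\max\{f(a)+g(b):a\in A,\ b\in Y,\ a+b=t\}$, with $\max\emptyset=-1$. A *violation of $a$* now means a level $b\in B$ that is a violation of $(a,f(a))$ against $(g,h)$.
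3. The bidder keeps in $A$ only the levels that have at least $pD/2$ violations in $Y'$.
4. The bidder reveals $h$ on a sample $W$ of $\Omega$ at rate $\lambda/D$.

*Phase 2.* For each stage, using the roles and data of that stage:

5. The bidder announces $h(K)$ and, if $h(K)\ge0$, a pair that attains it.
6. Put $\kappa_a(b)=g(b)-h(a+b)$. The host *lists* a level $b\in B$ with $b\le K$ if, for $a=K-b$,
$$|\{b'\in B:\ a+b'\in W,\ \kappa_a(b')\ge\kappa_a(b)\}|\le2\lambda.\tag{4}$$
She reveals $g$ on the listed levels.
7. The bidder announces the best pair $(K-b,b)$ with $b$ listed, if there is one, together with its value.

The output is the best pair announced, or any allocation if none was announced. The host can test (4), since she knows $h$ on $W$ and at $K$.

#### 2.2.1 Optimality

**Theorem 2.** *Let $m=2$. For every instance and every capacity, the interleaved RC-Pair algorithm outputs an optimal allocation with probability at least $1-1/n$. For every instance and every $\sigma$-spread capacity, its expected cost is $\tilde O(n/\sqrt\sigma)$ words. For uniform $K$ this is $\tilde O(\sqrt n)$.*

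We treat correctness and cost in separate lemmas.

**Lemma 4.** *With probability at least $1-2n^{-2}$ over Phase 1, Algorithm 3 is optimal for every $K\in\Omega$.*

*Proof.* We show that three events hold together with this probability.

*(i) The last stage empties the bidder's active set.* If $p=1$ in a stage, there are no violations and $A$ becomes empty. Otherwise, fix $t$. The pairs in $A\times B$ with sum $t$ have distinct second coordinates. By (F1), at most $1/p$ of them exceed $h(t)$ in expectation. So the expected total number of violations in $Y'$, over all $a\in A$, is at most $n$. The expected new size of $A$ is then at most

$$\frac{2n}{pD}=\frac{2n|B|}{sD}\le\frac{|B|}{2}.$$

The new set $A$ is the set $B$ of the next stage. After $R$ stages its expected size is at most $n2^{-R}\le n^{-2}$, so (i) fails with probability at most $n^{-2}$.

*(ii) Every level removed in a stage has at most $D$ violations in that stage.* We always have $pD\ge\lambda$, and $Y'$ is independent of $h$. By (F2), a level with more than $D$ violations is removed with probability at most $e^{-\lambda/8}\le n^{-6}$.

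*(iii) In every stage, a level $a$ with at most $D$ violations has at most $2\lambda$ violations $b'$ with $a+b'\in W$.* This count is binomial with mean at most $\lambda$. By (F3), the statement fails for a given stage and level with probability at most $n^{-6}$.

Since $R\le2n$, the total failure probability is at most $n^{-2}+2Rn\cdot n^{-6}\le2n^{-2}$.

Assume (i)–(iii), and take an optimal allocation for $K$. By (i), one of its two levels is eventually removed. Consider the first stage in which this happens. Call the removed level $a$ and the other level $b$. Then $a$ belongs to the bidder and $b\in B$.

If $f(a)+g(b)\le h(K)$, the pair announced in Step 5 is optimal. Otherwise $\kappa_a(b)>-f(a)$. Every $b'$ counted in (4) then satisfies $\kappa_a(b')>-f(a)$, so it is a violation of $a$. By (ii) and (iii), there are at most $2\lambda$ such levels. Hence $b$ is listed, and Step 7 announces an optimal pair. □

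#### 2.2.2 Communication Complexity

**Lemma 5.** *For each stage, the expected number of listed levels, summed over all $K\in\Omega$, is at most $3nD$.*

*Proof.* Condition on $B$ and $h$, and fix $a\in\Omega$. Order the levels $b\in B$ with $a+b\in\Omega$ by decreasing $\kappa_a(b)$. Mark $b$ if $a+b\in W$. The marks form a sample at rate $\lambda/D$.

If $b$ is listed for $K=a+b$, then by (4) it precedes the $(2\lambda+1)$-th marked level. By (F1), the expected number of such $b$ is at most $(2\lambda+1)D/\lambda\le3D$. Summing over $a$ proves the lemma. □

*Proof of Theorem 2.* We interleave the copies with $D=2^j\lambda\le n$ and the algorithm that reveals everything. There are at most $\log_2n$ copies of Algorithm 3, and none unless $n\ge\lambda$. By Lemma 4, the error probability is at most $2n^{-2}\log_2n\le1/n$.

A stage of Phase 1 costs $O(n\lambda/D)$ words in expectation. By Lemma 5, a copy has expected cost $\tilde O(n/D+nD/\sigma)$. If $\sqrt\sigma\ge\lambda$, take the copy with $D$ within a factor $2$ of $\sqrt\sigma$. Otherwise revealing everything costs $O(n)=\tilde O(n/\sqrt\sigma)$. □

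The algorithms do not depend on $\sigma$. We may therefore apply the theorems to the uniform distribution on their own $\sigma$ most expensive capacities. This gives a statement in which the input is not random at all.

**Corollary 1.** *Fix any instance and order the capacities by decreasing expected cost. The $\sigma$-th capacity costs $\tilde O(m^{4/3}n/\sigma^{1/3})$ words under RC-Tree, and $\tilde O(n/\sqrt\sigma)$ words under RC-Pair when $m=2$. In particular, for fixed $m$, only polylogarithmically many capacities of an instance cost $\Omega(n)$ words.*

### 2.3 A Lower Bound

We use the following result of Babai, Frankl and Simon [2]. There is a constant $\delta>0$ with this property. Let $u=(12j)^2$ be large, and let $S,T$ be independent uniformly random subsets of size $\sqrt u$ of a set of size $u$. Then every deterministic two-party protocol that decides whether $S\cap T=\emptyset$, with error probability at most $\delta$, uses $\Omega(\sqrt u)$ bits in the worst case.

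**Theorem 3.** *Let $m\ge2$. Suppose an algorithm is optimal with probability at least $2/3$ for every instance and capacity. Then on some instance it broadcasts $\Omega(\sqrt n)$ bits in expectation for uniform $K$. The instance can be taken to be of the form (P1) with a cardinality constraint and $V\le n$.*

*Proof.* Let $u$ be the largest number of the form $(12j)^2$ that is at most $n/2$. Draw $S,T\subseteq\mathbb Z_u$ as above. Writing $[\cdot]$ for an indicator, put

$$z_1(k)=k+[k\bmod u\in S],\qquad z_2(k)=k+[k\bmod u\in T],\tag{5}$$

and $z_i=0$ for $i>2$. These functions are nondecreasing. They arise from (P1) with a cardinality constraint: let $X_i$ consist of the nonincreasing binary vectors, and let $f_i(x_i)=z_i(\mathbf 1^Tx_i)$.

Fix $K\ge u-1$. Then $z(K)=K+2$ if and only if $S$ meets $K-T$ in $\mathbb Z_u$. The pair $(S,K-T)$ has the same distribution as $(S,T)$. Let $c_K$ be the expected number of bits at capacity $K$, averaged over $S$ and $T$.

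Two parties can decide whether $S$ meets $K-T$ as follows. They simulate the algorithm a constant number of times, and after each run they exchange their two values. They answer yes if some run attains $K+2$. Enough runs make the error at most $\delta/2$, and the expected cost is $O(c_K+\log n)$ bits.

Abort this protocol when it exceeds $2/\delta$ times its expected cost, and fix the coins. We obtain a deterministic protocol with error at most $\delta$ and worst-case cost $O(c_K+\log n)$. Hence $c_K=\Omega(\sqrt n)$. This holds for at least half of all $K\in\Omega$, so averaging gives the required instance. □

Some assumption on $K$ is necessary for our upper bounds. Take $u=n$, $K=n-1$ and arbitrary $S,T$ in (5). The randomized lower bound for disjointness [7] then gives $\Omega(n)$ bits. Theorem 2 is thus tight, up to logarithmic factors, both at $\sigma=1$ and at $\sigma=n$.

## 3 Generalizing the Problem Structure

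Suppose that the players share $d$ resources, so that (P1) has $d$ coupling knapsack constraints. A level is now a vector in the box

$$\Omega=\prod_{r=1}^d\{0,\dots,n_r-1\}.$$

Put $n=|\Omega|$, and read $b\le K$ coordinatewise.

**Theorem 4.** *Theorems 1 and 2 and Corollary 1 hold for $d$ coupling constraints, with $n=\prod_rn_r$. The hidden constants do not depend on $d$.*

*Proof.* A level fits in one word. Apart from its size, Sections 2.1 and 2.2 use only two properties of $\Omega$. First, any two of $a$, $b$ and $a+b$ determine the third. Second, if a sum of levels lies in $\Omega$, then so does every partial sum. Both hold in a box. □

## 4 Approximation Algorithms

When $n$ is very large, even $\sqrt n$ words may be too many. Rounding the levels gives bounds that do not depend on $n$.

**Theorem 5.** *Consider one resource and nondecreasing functions $z_i$. Let $0<\varepsilon<1$ and $n\ge m/\varepsilon$, and let $K$ be uniform on $\Omega$. The players can find a feasible allocation whose expected loss is at most $2\varepsilon\,z(n-1)$. The expected cost is $\tilde O(m^2\varepsilon^{-2/3})$ words in general, and $\tilde O(\varepsilon^{-1/2})$ words for $m=2$. Here $\tilde O$ hides factors polylogarithmic in $m/\varepsilon$.*

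*Proof.* Let $\eta=\lfloor\varepsilon n/m\rfloor$ and $n'=\lceil n/\eta\rceil$, so that $m/\varepsilon\le n'=O(m/\varepsilon)$. Define $z_i'(k)=z_i(\eta k)$ for $0\le k<n'$. The capacity $\lfloor K/\eta\rfloor$ is $(n/\eta)$-spread. Solve this coarse instance by Theorem 1 or Theorem 2, and multiply the shares by $\eta$. The cost bounds follow.

Let $w=m(\eta-1)\le\varepsilon n$, and put $z(t)=0$ for $t<0$. If $K\ge w$, take an optimal allocation of $K-w$ units and round each share up to a multiple of $\eta$. The total is a multiple of $\eta$ that is at most $K$. By monotonicity, the coarse optimum is at least $z(K-w)$, and this is trivially true for $K<w$ as well. The expected loss from rounding is therefore at most

$$\frac1n\sum_{K\in\Omega}\big(z(K)-z(K-w)\big)=\frac1n\sum_{K=n-w}^{n-1}z(K)\le\varepsilon\,z(n-1).$$

RC-Pair errs with probability at most $1/n'\le\varepsilon$, which adds at most $\varepsilon\,z(n-1)$. □

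## 5 Conclusions

The linear communication lower bound for non-concave resource allocation depends on matching the capacity to the private data. For a fixed number of players and any local problems, most capacities admit an exact solution with polynomially less communication. For two players and a uniform capacity, the complexity is $\tilde\Theta(\sqrt n)$.

The main question left open is whether $\tilde O(\sqrt n)$ is attainable for every fixed $m$. Lemma 3 uses Screen only through its bound on violations. A version of Screen with the same guarantees and cost $\tilde O(m+n/D)$ would therefore suffice. We also do not know the best dependence on $m$, or whether Theorem 2 is tight for intermediate values of $\sigma$.
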